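# Structured Stochastic Quasi-Newton Methods with a Singular Remainder: A Threshold at Rank Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structured stochastic quasi-Newton method subsamples the cheap part of the Hessian and learns the remainder by BFGS. It is known to converge superlinearly when the remainder is positive definite. We ask what happens when the remainder is only positive semidefinite, and find that its rank decides. On quadratic problems with nondegenerate sampling noise and subquadratic sample growth, the convergence is almost surely Q-superlinear if the rank is at least three. If the rank is one or two, it is almost surely not, because the BFGS matrix asymptotically doubles the true curvature in one direction infinitely often. Without sampling noise, every deficient rank of at least two admits a smooth strongly convex problem on which the method converges only linearly.

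## 1. Introduction

We study the problem
$$\min_{\theta\in\mathbb R^n}\ \Psi(\theta)=\mathbb E_i\,\psi_i(\theta),\qquad \psi_i(\theta)=\ell_i(f_i(\theta)),\tag{1}$$
where $i$ is uniform on $\{1,\dots,N\}$ or is drawn from a population. The Hessian of $\psi_i$ is the sum of a generalized Gauss–Newton (GGN) matrix and a remainder $\Pi_i(\theta)$, which contains the second derivatives of the model $f_i$.

The S2QN method of Yang, Xu, Chen, Wen and Chen [1] adds a BFGS *refinement matrix* $\Lambda_k$ to a subsampled *base matrix* $H_k$. Their Theorem 3 gives almost sure Q-superlinear convergence when the sample size grows and $\Pi_i(\theta^*)\succeq\tilde\lambda I\succ0$. The last condition fails as soon as the model is affine in one parameter, since a diagonal entry of $\Pi_i$ then vanishes. On the other hand, positive definite matrices can approximate any positive semidefinite remainder. This raises a question: *does superlinear convergence survive when the remainder is positive semidefinite but singular?*

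The structured updates in [2, 3, 4] are built from a secant vector for the whole Hessian, so they do not meet this question. The structured limited-memory method in [5] is shown to converge linearly. The stochastic, non-asymptotic and randomized analyses of BFGS in [8–12] concern positive definite targets. Liu, Li and Wen [13] recently showed that ordinary BFGS can have Q-order one on a smooth strongly convex function, but their run is still Q-superlinear.

The closest work is on partitioned updates, which we describe from the published summaries. Griewank and Toint [6] prove local Q-superlinear convergence with singular element Hessians, under assumptions on the initial matrices. Griewank [7] treats singular elements by damping the update. Here the update is undamped, and $\Lambda_0$ is positive definite and uses no knowledge of the kernel. To our knowledge, no dependence on the rank has been observed before.

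### 1.1. Contribution

Let $r<n$ be the rank of the remainder at the solution.

(1) For quadratic problems with a subsampled base matrix, we prove a dichotomy. The convergence is almost surely Q-superlinear for $r\ge3$, and almost surely not for $r\in\{1,2\}$. The threshold is independent of the dimension, the conditioning and the starting point.

(2) In the same setting, the convergence is R-superlinear in every rank. We assume neither that the iterates converge nor that the matrices stay bounded.

(3) For every $2\le r<n$, we construct a $C^\infty$ strongly convex problem with a convex remainder on which the method with exact base matrices is not even R-superlinear. The initial point and matrix can be arbitrarily accurate.

## 2. The Structured Iteration

### 2.1. Setting

We work with $\psi_i=g_i+h$, where each $g_i$ is strongly convex and $h$ is convex. This has the form (1) with $f_i(\theta)=(\theta,h(\theta))$ and $\ell_i(z,t)=g_i(z)+t$. The GGN matrix is $\nabla^2g_i$ and the remainder is $\nabla^2h$. The local iteration of [1] becomes
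$$\theta_{k+1}=\theta_k-(H_k+\Lambda_k)^{-1}\nabla\Psi(\theta_k),\qquad
\Lambda_{k+1}=\Lambda_k-\frac{\Lambda_ku_ku_k^\top\Lambda_k}{u_k^\top\Lambda_ku_k}+\frac{v_kv_k^\top}{u_k^\top v_k}.\tag{2}$$
Here $H_k$ is the mean of $\nabla^2g_i(\theta_k)$ over a sample of size $b_k$, and
$$u_k=\theta_{k+1}-\theta_k,\qquad v_k=\nabla h(\theta_{k+1})-\nabla h(\theta_k).$$
The update is skipped if $u_k^\top v_k=0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

### 2.2. Steps Close to the Kernel

Take the remainder $\Pi=\operatorname{diag}(1,0)$, the matrix $\Lambda=\operatorname{diag}(1,\eta^2)$, and the exact pair $u=(t,1)$, $v=\Pi u$. One update gives
$$\Lambda_+-\Pi=\frac{\eta^2}{t^2+\eta^2}\begin{pmatrix}1&-t\\-t&t^2\end{pmatrix}.$$
However small $\eta$ is, a step with $|t|\ll\eta$ nearly doubles the nonzero curvature.

This suggests where the threshold lies. The kernel has codimension $r$, so a random direction falls within angle $\eta$ of it with probability about $\eta^r$. Also, $\eta_k^{-2}$ grows like the sum of the inverse squared angles of the earlier steps. Heuristically, this sum is of order $k^2$ for $r=1$, $k\log k$ for $r=2$, and $k$ for $r\ge3$. Thus $\sum_k\eta_k^r$ should converge exactly when $r\ge3$.

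For $r\le2$ this is the familiar behavior of sums with infinite mean [17]. The work in the proof comes from the fact that the steps of (2) depend on the past, and $\Lambda_k$ has no a priori bound.

## 3. Theoretical Analysis

### 3.1. Subsampled Base Matrices

**Assumption 1.**

1.1) The functions $g_i$ and $h$ are quadratic. The matrix $\Pi=\nabla^2h\succeq0$ has rank $r$ with $1\le r<n$. The initial data satisfy $\theta_0\ne\theta^*$ and $\Lambda_0\succ\Pi$.

1.2) There is $\mu>0$ with $\mu I\preceq\nabla^2g_i\preceq\mu^{-1}I$. All sample indices are drawn independently, and $b_k\asymp k^\gamma$ with $0<\gamma<2$.

1.3) One of the following holds.

- (a) The law of $\nabla^2g_i$ has a bounded density on the space of symmetric matrices.
- (b) The sum is finite, the matrices $\nabla^2g_i$ affinely span that space, and $\gamma>2/r$.

Any sufficiently large multiple of the identity is an admissible $\Lambda_0$. Let $A=\nabla^2\Psi$ and $\lambda=\lambda_{\max}(A^{-1}\Pi)\in(0,1)$.

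**Theorem 1.** *Let Assumption 1 hold. The probability that (2) reaches $\theta^*$ in finitely many steps is zero in case (a). In case (b) it is at most $K\sum_kb_k^{-n/2}$, where $K$ depends only on the problem. Almost surely on every other run:*

1. *There is $c>0$ with $|\theta_k-\theta^*|\le k^{-ck}$ for all large $k$.*
2. *If $r\ge3$, then $\Lambda_k\to\Pi$ and $\theta_k\to\theta^*$ Q-superlinearly.*
3. *If $r\le2$, then $\Lambda_k$ does not converge, and*
$$\limsup_{k\to\infty}\frac{|\theta_{k+1}-\theta^*|}{|\theta_k-\theta^*|}\ge\frac{\lambda}{1+\lambda}.$$

Appendix A contains the proof. It uses the trace and determinant identities of BFGS as in [14], and the preservation of $\Lambda_k\succeq\Pi$ as in [9].

For a finite sum with $r=2$ and $1<\gamma<2$, the errors are summable and the sample size grows superlinearly. Hence positive definiteness in [1, Theorem 3] cannot be weakened to semidefiniteness, even for quadratics.

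The practical version of S2QN requires $u_k^\top v_k\ge\epsilon_B|u_k||v_k|$ for a small constant $\epsilon_B$. This test would eventually reject the steps behind part 3. The next result is not affected by it.

### 3.2. Exact Base Matrices

**Theorem 2.** *Let $2\le r<n$. There are $\rho>0$, a strongly convex $g\in C^\infty(\mathbb R^n)$ and a convex $h\in C^\infty(\mathbb R^n)$ with the following properties. The function $\Psi=g+h$ is minimized at $0$, $\nabla^2\Psi(0)=I$, and $\nabla^2h(0)$ has rank $r$. Arbitrarily close to $(0,\nabla^2h(0))$ there are initial data $(\theta_0,\Lambda_0)$, with $\Lambda_0\succ0$, for which (2) with $H_k=\nabla^2g(\theta_k)$ satisfies:*

1. *$u_k^\top v_k\ge\frac14|u_k||v_k|>0$ and $|\theta_{k+1}|\le\frac12|\theta_k|$ for all $k$;*
2. *$|\theta_{k+1}|\ge\rho|\theta_k|$ outside a set of indices of density zero;*
3. *$\limsup_k|\theta_k|^{1/k}\ge\rho/2$.*

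Appendix B contains the proof. Two steps near the kernel reduce $\Lambda_k$ almost to rank one, and the method then behaves like a memoryless method for as long as we wish. The planar angle recurrence is in the spirit of Powell [15]. Fitting a function to a prescribed run is a standard device [16], and our flat interpolation is of the kind used in [13].

## 4. Conclusion

A singular remainder changes the local behavior of S2QN even when the objective is well conditioned. With sampling noise the threshold for Q-superlinear convergence is rank three, and in the worst case the rate is only linear. Definiteness can be restored by moving a term $\frac\tau2|\theta|^2$ from the $g_i$ to $h$, with $\tau$ below their convexity modulus.

Theorem 1 is limited to quadratic problems with a common remainder and $\Lambda_0\succ\Pi$, and it does not cover finite sums with $r=1$. We do not know whether Theorem 2 holds for $r=1$ or for analytic functions.

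## Appendix A. Proof of Theorem 1

The letters $K,c$ denote positive deterministic constants that may change from line to line. Estimates at step $k$ are made on $\{\theta_k\neq\theta^*\}$, and asymptotic statements concern nonterminating runs.

The iteration is invariant under affine changes of variables. Using the $A$-orthogonal complement of $\ker\Pi$, we may assume that
$$\theta^*=0,\qquad \theta=(x,y)\in\mathbb R^r\times\mathbb R^{n-r},\qquad \Pi=\operatorname{diag}(I_r,0),$$
and that $A$ is block diagonal. Write $w=(w^x,w^y)$ and $|w|_D=(w^\top Dw)^{1/2}$. Put
$$D_k=\Lambda_k-\Pi,\qquad \eta_k=\|D_k^{yy}\|^{1/2},\qquad \sigma_k=b_k^{-1/2},\qquad F_k=H_k-\mathbb EH_k=\sigma_kZ_k .$$
Then $B_k:=H_k+\Lambda_k=A+D_k+F_k\succeq cI$, and
$$A\theta_{k+1}=-(D_k+F_k)u_k,\qquad \theta_{k+1}=B_k^{-1}(D_k+F_k)\theta_k .\tag{3}$$

### A.1. The Update

For $u_k^x\ne0$ define
$$s_k=\frac{|u_k|}{|u_k^x|},\qquad j_k=\frac{|u_k|^2_{D_k}}{|u_k^x|^2},\qquad p_k=\frac{\Pi u_k}{|u_k^x|},\qquad q_k=\frac{D_ku_k}{|u_k^x|}.$$
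For a skipped update put $s_k=\infty$ and $j_k=0$. Otherwise (2) reads
$$D_{k+1}=D_k+p_kp_k^\top-\frac{(p_k+q_k)(p_k+q_k)^\top}{1+j_k}.\tag{4}$$

**Lemma 1.** *The following hold on every run.*

*(a) $D_k\succeq0$, $\ \|D_{k+1}\|\le\|D_k\|+1$, and $\eta_{k+1}\le\eta_k$.*

*(b) For every $w$,*
$$|w|_{D_{k+1}}\le|w|_{D_k}+\sqrt{j_k}\,|w^x|,\qquad |w|_{D_k}\le(1+\sqrt{j_k})|w|_{D_{k+1}}+\sqrt{j_k}\,|w^x|.$$

*(c) $\operatorname{tr}D_{k+1}\le\operatorname{tr}D_k+\min\{1,\eta_k^2s_k^2\}$.*

*(d) Let $S_T=K+4\sum_{k<T}s_k^2$, omitting skipped updates. Then $\eta_T^{-2}\le S_T$ and $\sum_{k<T}\log(1+j_k)\le K\log S_T$.*

*Proof.* Drop the index and scale $u$ so that $|u^x|=1$. Since $|w|^2_{\Lambda_+}=\min_t|w+tu|_\Lambda^2+(p^\top w)^2$, we have
$$w^\top D_+w=\min_t\big\{|w+tu|_D^2+(t+p^\top w)^2\big\}.\tag{5}$$
Thus $0\preceq D_+\preceq D+pp^\top$, which gives (a). Taking $t=-p^\top w$ gives the first inequality in (b). At the minimizer, $|w+tu|_D\le|w|_{D_+}$ and $|t|\le|w^x|+|w|_{D_+}$, which gives the second.

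By (4), the trace changes by $(j-2p^\top q-|q|^2)/(1+j)$. We have $j-2p^\top q=|u-p|_D^2-|p|_D^2\le\eta^2s^2$. Together with $D_+\preceq D+pp^\top$, this proves (c).

For (d), consider errors of the special form $|w|_D^2=(w^y-Cw^x)^\top Y^{-1}(w^y-Cw^x)$. By (5) this form is preserved, with
$$d=u^y-Cu^x,\qquad C_+=C+d(u^x)^\top,\qquad Y_+=Y+dd^\top .$$
Since $\|C_+\|_F^2=\|C\|_F^2-|Cu^x|^2+|u^y|^2$, the quantity $\operatorname{tr}Y+2\|C\|_F^2$ increases by at most $4s^2$.

Now $D_0$ dominates the special form with $C_0=0$ and $Y_0=KI$, and (5) is monotone in $D$. Updating both along the same steps gives $D_T^{yy}\succeq Y_T^{-1}$ and $\det\Lambda_T\ge1/\det Y_T$, with $\operatorname{tr}Y_T\le S_T$. The identity $\det\Lambda_+=\det\Lambda/(1+j)$ completes the proof. ∎

We also use these elementary inequalities:
$$|D_kw|\le\|D_k\|^{1/2}|w|_{D_k},\qquad |w|_{D_k}\le\|D_k\|^{1/2}|w^x|+\eta_k|w^y|,\qquad |(D_kw)^y|\le\eta_k|w|_{D_k}.\tag{6}$$

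### A.2. The Sampling Noise

Set $\varrho_k=0$ in case (a) and $\varrho_k=K\sigma_k$ in case (b). In both cases $\sum_k\varrho_k^r<\infty$.

We first couple $Z_k$, independently over $k$, with a matrix $\tilde Z_k$ such that $\|Z_k-\tilde Z_k\|\le\varrho_k$ and
$$\text{the density of }\tilde Z_k\text{ is at most }Ke^{-c\|Z\|},\text{ and for large }k\text{ it is at least }c\text{ on }\{\|Z\|\le1\}.\tag{7}$$
We use the local limit theorems [18, §§19, 22] for bounded i.i.d. vectors with nonsingular covariance. If the vectors have a bounded density, the densities of their normalized sums converge uniformly to the Gaussian density. If they take values in $\mathbb Z^d$ and their differences generate $\mathbb Z^d$, the rescaled point probabilities do so.

In case (a), take $\tilde Z_k=Z_k$. The local limit theorem gives the lower bound and a uniform upper bound. For the decay, split the sample into two halves, so that $Z_k=Z'+Z''$. The density at $Z$ is then at most
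$$K\,\mathbb P(\|Z'\|\ge\|Z\|/2)+K\,\mathbb P(\|Z''\|\ge\|Z\|/2),$$
and Hoeffding's inequality applies.

In case (b), take the centered counts of the first $N-1$ data points. Add an independent uniform vector on the unit cube and multiply by $\sigma_k$. The same argument bounds the density of this vector from above, and from below on any fixed ball. Let $\tilde Z_k$ be its image under the surjection $t\mapsto\sum_{i<N}t_i(\nabla^2g_i-\nabla^2g_N)$. Integration over the fibers gives (7).

By (3), termination at step $k$ requires $Z_k\theta_k=-D_k\theta_k/\sigma_k$. By (7) this has conditional probability at most $K\varrho_k^n$. This proves the first assertion of Theorem 1.

Let $\mathcal F_k$ be generated by $(Z_i,\tilde Z_i)_{i<k}$, and let $\Omega_k=\{\|\tilde Z_k\|\le\log^2k\}$. Almost surely $\Omega_k$ holds for all large $k$, so $F_k\to0$. Define
$$\bar B_k=A+D_k,\qquad \bar u_k=-\bar B_k^{-1}A\theta_k,\qquad \bar\xi_k=-\frac{A^{-1}D_k\bar u_k}{\sigma_k|\bar u_k|},\qquad \zeta_k=-\frac{Z_ku_k}{|\bar u_k|}.$$
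The first three are $\mathcal F_k$-measurable, and
$$u_k=\bar u_k+\sigma_k|\bar u_k|\bar B_k^{-1}\zeta_k,\qquad \theta_{k+1}=\sigma_k|\bar u_k|\,(\bar\xi_k+\bar B_k^{-1}\zeta_k).\tag{8}$$
For large $k$ we have $|u_k|\le2|\bar u_k|$ on $\Omega_k$.

**Lemma 2.** *For large $k$ there is a vector $\tilde\zeta_k$ with $|\zeta_k-\tilde\zeta_k|\le2\varrho_k$ on $\Omega_k$. Its law given $\mathcal F_k$, restricted to $\Omega_k$, has density at most $Ke^{-c|\zeta|}$ everywhere and at least $c$ on $\{|\zeta|\le1/4\}$. For every $\mathcal F_k$-measurable affine subspace $V$ of codimension $d$ and every $t\ge0$,*
$$\mathbb P\big(\operatorname{dist}(\zeta_k,V)\le t(1+|\zeta_k|),\ \Omega_k\mid\mathcal F_k\big)\le K(t+\varrho_k)^d.\tag{9}$$

*Proof.* We have $\zeta_k=-\Phi(Z_k)\bar u_k/|\bar u_k|$, where $\Phi(Z)=Z(I+\sigma_k\bar B_k^{-1}Z)^{-1}$ is symmetric. Since $\|\bar B_k^{-1}\|\le K$, the map $\Phi$ is uniformly $o(1)$-close to the identity in $C^1$ on $\{\|Z\|\le2\log^2k\}$.

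Put $\tilde\zeta_k=-\Phi(\tilde Z_k)\bar u_k/|\bar u_k|$. The density bounds follow from (7) by a change of variables and integration over fibers. Summing over the shells $i\le|\tilde\zeta_k|<i+1$ gives (9). ∎

### A.3. The Refinement Matrix Is Often Accurate

Fix $0<\epsilon<\min\{\gamma,2-\gamma\}/10$. Call $k$ *calm* if
$$\|D_k\|\le k^{-1+2\epsilon}\qquad\text{and}\qquad |x_k|\ge|\theta_k|/\log^5k .$$
Let $k$ be large and calm, and let $\Omega_k$ hold. By (3), $|\theta_{k+1}|\le K\sigma_k\log^2k\,|\theta_k|$, so $s_k\le2\log^5k$. Lemma 1(b) then gives
$$j_k+\|D_k\|+\|D_{k+1}\|\le k^{-1+3\epsilon}=o(\sigma_k).\tag{10}$$

**Lemma 3.** *Almost surely, for all large $T$, the interval $[T,T+T^{1-\epsilon/2}]$ contains at least $cT^{1-\epsilon/2}$ calm indices.*

*Proof.* **Step 1: few $j_k$ are large.** By Lemma 1(a), $\|\bar B_k\|\le Kk$. If $s_k\ge k^4$ and $\Omega_k$ holds, then (8) places $\zeta_k$ within $Kk^{-2}$ of an $\mathcal F_k$-measurable affine subspace of codimension $r$. By (9) and Borel–Cantelli, $s_k<k^4$ eventually.

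Put $\tau=T^{-1+\epsilon}$. By Lemma 1(d), at most $KT^{1-\epsilon}\log T$ indices $k\le2T$ have $j_k>\tau$, once $T$ is large.

**Step 2: most indices are regular.** Let $\beta_k=\|D_k\|$, and let $a_k$ be a corresponding unit eigenvector. Call $k$ *regular* if $\Omega_k$ holds and
$$\min\{|a_k^\top\theta_{k+1}|,\ |x_{k+1}|\}\ge\frac{\sigma_k|u_k|}{(1+\beta_k)\log k}.\tag{11}$$
Every unit vector $a$ satisfies $|\bar B_k^{-1}a|\ge c/(1+\beta_k)$. Hence, by (8) and (9) with $d=1$, the conditional probability that $k$ is not regular tends to zero uniformly. By Azuma's inequality and Borel–Cantelli, our interval almost surely contains only $o(T^{1-\epsilon/2})$ irregular indices.

Fix an integer $m\ge20/\gamma$, and cut the interval into blocks $\{k_0,\dots,k_1\}$ with $k_1=k_0+3m$. All but $o(T^{1-\epsilon/2})$ blocks consist of regular indices with $j_i\le\tau$. It suffices to find a calm index in each such block.

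**Step 3: the steps in the block shrink quickly.** Iterating the second inequality of Lemma 1(b) gives
$$|u_i|_{D_l}\le K\sqrt\tau\,|u_i^x|\qquad(k_0\le l\le i\le k_1).\tag{12}$$
Put $\delta=\sigma_T\log^3T$. By (3), $B_{i+1}u_{i+1}=(D_i+F_i)u_i$. Taking the inner product with $u_{i+1}$ and using (12), we get
$$|u_{i+1}|\le K(\tau+\|F_i\|)|u_i|\le\delta|u_i|\qquad(k_0\le i<k_1).$$
Some $k\in[k_0,k_0+m)$ satisfies
$$|u_{k+1}^x|\le\sqrt\delta\,|u_k^x|.\tag{13}$$
Otherwise $\delta^m|u_{k_0}|\ge|u^x_{k_0+m}|\ge\delta^{m/2}(2T)^{-4}|u_{k_0}|$, which is impossible because $\delta^{m/2}\le T^{-5+o(1)}$.

Fix this $k$. We have $|\theta_{k_1}|\le KT|u_{k_1}|\le T^{-2}|u_{k+2}|$. Writing $\theta_i=\theta_{k_1}-\sum_{l=i}^{k_1-1}u_l$ and using (12), we obtain
$$|\theta_i|\le2|u_i|,\qquad|\theta_i|_{D_k}\le K\sqrt\tau\,|u_i|\qquad(i=k+1,\ k+2).\tag{14}$$
Then (3) gives $|D_iu_i|\le K\delta|u_i|$ for $i=k,k+1$.

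**Step 4: $D_k$ is small.** By (6) and (14),
$$|D_k\theta_{k+2}|\le K\sqrt{T\tau}\,\delta^2|u_k|\le K\delta^{3/2}|u_k|.$$
By (12), $|q_k^\top u_{k+1}|\le K\tau|u_{k+1}^x|$. Therefore (4) and (13) give
$$|(D_k-D_{k+1})u_{k+1}|\le K(|q_k|+\tau)|u_{k+1}^x|\le K\delta^{3/2}|u_k|.$$
Since $\theta_{k+1}=\theta_{k+2}-u_{k+1}$ and $|D_{k+1}u_{k+1}|\le K\delta^2|u_k|$, these bounds and (14) yield
$$\beta_k|a_k^\top\theta_{k+1}|\le K\delta^{3/2}|u_k|,\qquad \sqrt{\beta_k}\,|a_k^\top\theta_{k+1}|\le K\sqrt\tau\,\delta|u_k|.$$
Compare these with (11). The first gives $\beta_k/(1+\beta_k)=o(1)$. The second then gives $\beta_k\le K\tau\log^8T$, and Lemma 1(b) gives the same bound for $\|D_{k+1}\|$. Finally, (11) and (14) give $|x_{k+1}|\ge c|\theta_{k+1}|/\log^4T$. Thus $k+1$ is calm. ∎

The calm indices therefore have positive lower density. At each large calm index the error ratio is at most $k^{-\gamma/3}$, and at every index it is at most $\|I-B_k^{-1}A\|\le K$. **This proves part 1.**

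Since $\eta_k$ is nonincreasing and $\epsilon$ can be taken arbitrarily small, Lemma 3 also gives
$$\eta_k^2\le k^{-1+o(1)}\quad\text{almost surely.}\tag{15}$$

### A.4. A Series Test

Let $\mathcal G_k=\{\|D_k\|\le1,\ \eta_k^2\le\sigma_k\}$.

**Lemma 4.** *For large $k$ and all $t>0$, on $\mathcal G_k$,*
$$\mathbb P(s_{k+1}\ge1/t,\ \Omega_k\cap\Omega_{k+1}\mid\mathcal F_k)\le K(t+\eta_k+\varrho_k)^r.$$

*Proof.* We may assume that $t'=t+\eta_k$ is below a small constant. On the event in question, $\|D_{k+1}\|\le2$, and (6) gives $|D_{k+1}u_{k+1}|\le Kt'|u_{k+1}|$. Since $A\theta_{k+1}=-B_{k+1}u_{k+1}$, the vector $\xi=\bar\xi_k+\bar B_k^{-1}\zeta_k$ satisfies
$$\operatorname{dist}(\xi,V)\le Kt'|\xi|,\qquad V=(I+A^{-1}F_{k+1})\ker\Pi.$$
In particular $|\xi|\le2|\xi^y|$.

Because $A$ is block diagonal, the last inequality in (6) gives
$$|\bar\xi_k^{\,y}|^2\le K(\eta_k^2/\sigma_k)|\bar\xi_k|\le K|\bar\xi_k|.$$
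Hence $|\bar\xi_k|\le2|\xi^y|+K|\zeta_k|\le K|\bar\xi_k|^{1/2}+K|\zeta_k|$, and so $|\xi|\le K(1+|\zeta_k|)$.

It follows that $\zeta_k$ lies within $Kt'(1+|\zeta_k|)$ of the affine subspace $\bar B_k(V-\bar\xi_k)$, which has codimension $r$. Condition on the independent noise of step $k+1$ and apply (9). ∎

**Lemma 5.** *Let $\mathcal E=\{\sum_k\eta_k^r<\infty\}$. Almost surely on $\mathcal E$, we have $D_k\to0$. If $r\le2$, then $\mathbb P(\mathcal E)=0$.*

*Proof.* Let $W_k=\min\{1,\eta_k^2s_{k+1}^2\}$ on $\mathcal G_k\cap\Omega_k\cap\Omega_{k+1}\cap\{\theta_{k+1}\ne0\}$, and let $W_k=0$ otherwise. By Lemma 4,
$$\mathbb P(W_k\ge t\mid\mathcal F_k)\le K\min\{1,\eta_k^rt^{-r/2}\}+K\varrho_k^r\qquad(0<t\le1).$$
Integrating, we find on $\mathcal G_k$ that
$$\mathbb E[W_k\mid\mathcal F_k]\le K\varrho_k^r+K\begin{cases}\eta_k,&r=1,\\ \eta_k^2\log\eta_k^{-2},&r\ge2,\end{cases}\qquad
\mathbb E[W_k^2\mid\mathcal F_k]\le K\big(\varrho_k^r+\eta_k^{\min\{r,3\}}\big).\tag{16}$$
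On $\mathcal E$ the second moments are summable, by (15) if $r>3$. The variable $W_k$ is $\mathcal F_{k+2}$-measurable. The martingale convergence theorem, applied separately to even and odd $k$, shows that $\sum_k(W_k-\mathbb E[W_k\mid\mathcal F_k])$ converges on $\mathcal E$. With (15) and (16), this gives
$$\sum_{T\le k\le T+2T^{1-\epsilon/2}}W_k\to0\quad\text{on }\mathcal E.\tag{17}$$

Let $T$ be a large calm index. By (10), $D_T$ and $D_{T+1}$ are $o(1)$. For $k\ge T$, Lemma 1(c) gives $\operatorname{tr}D_{k+2}\le\operatorname{tr}D_{k+1}+W_k$ whenever $\|D_k\|\le1$. By induction, $D_k=o(1)$ throughout the window in (17). This window contains the next calm index, so $D_k\to0$.

Now let $r\le2$. On $\mathcal E$, the event $\mathcal G_k$ eventually holds and $W_k\to0$, so $W_k=\eta_k^2s_{k+1}^2$ eventually. By (16), the conditional means of $W_k/\log\eta_k^{-2}$ are summable on $\mathcal E$, hence so are these nonnegative variables. Lemma 1(d) then yields
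$$\sum_k\frac{S_{k+1}-S_k}{S_k\log S_k}<\infty .$$
But $S_k\to\infty$, so this sum dominates $\int^\infty dS/(S\log S)=\infty$. Thus $\mathbb P(\mathcal E)=0$. ∎

For $r\ge3$, (15) shows that $\mathcal E$ holds almost surely. Lemma 5 and (3) **prove part 2.**

### A.5. Ranks One and Two

Let $r\le2$, so that $\sum_k\eta_k^r=\infty$ almost surely. Let $e_1$ be a unit vector in the $x$-space with $Ae_1=e_1/\lambda$. At time $k$, let $e\in\ker\Pi$ be an $\mathcal F_k$-measurable unit vector with $|e|_{D_k}=\eta_k$. Fix a small $\alpha>0$ and put
$$\tilde u=-(A+F_{k+1})^{-1}A\theta_{k+1},\qquad w=\frac{16\|A\|}{\sigma_k|\bar u_k|}\,\tilde u .$$
Let $\mathcal B_k\in\mathcal F_{k+2}$ be the event that $k$ is calm, $\Omega_k$ holds, and
$$\|\tilde Z_{k+1}\|\le1,\qquad|Z_{k+1}e-\tfrac12e_1|\le\alpha,\qquad|w^y-e|\le\alpha,\qquad|w^x-\alpha\eta_ke_1|\le\alpha^2\eta_k.\tag{18}$$

**The events $\mathcal B_k$ occur infinitely often.** Let $k$ be large and calm. By (7), the first two conditions in (18) have conditional probability at least $c_\alpha>0$. Given the noise of step $k+1$, formula (8) makes $w$ an affine function of $\zeta_k$. Its linear part is $-16\|A\|A^{-1}+o(1)$, and its constant term is $o(1)$ because $\|D_k\|=o(\sigma_k)$.

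Halve the radii in the last two conditions of (18). The resulting set of vectors $w$ has a preimage of volume at least $c_\alpha\eta_k^r$ inside $\{|\zeta|\le1/4\}$. If $\varrho_k\le c_\alpha\eta_k$, passing from $\tilde\zeta_k$ to $\zeta_k$ keeps $w$ within the full radii. Lemma 2 therefore gives
$$\mathbb P(\mathcal B_k\mid\mathcal F_k)\ge c_\alpha\eta_k^r\quad\text{for all large calm }k\text{ with }\varrho_k\le c_\alpha\eta_k .$$
The sum of $\eta_k^r$ over the calm indices diverges, because they have positive lower density and $\eta_k$ is nonincreasing. The indices with $\varrho_k>c_\alpha\eta_k$ contribute a finite amount. Lévy's conditional Borel–Cantelli lemma, applied to even and odd $k$, proves the claim.

**Each $\mathcal B_k$ produces a slow step.** Let $k$ be large and let $\mathcal B_k$ hold. We have $u_{k+1}=\tilde u-B_{k+1}^{-1}D_{k+1}\tilde u$. By (6) and (10), the last term is $o(\eta_k)|\tilde u|$. Hence
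$$p_{k+1}=e_1+O(\alpha),\qquad \frac{u_{k+1}}{|u_{k+1}|}=e+O(\alpha),\qquad|u_{k+1}|_{D_k}\ge\frac c\alpha|u_{k+1}^x|.$$
By Lemma 1(b) and (10), $j_{k+1}\ge c/\alpha^2$. Also $|q_{k+1}|^2\le\|D_{k+1}\|j_{k+1}=o(j_{k+1})$. Thus (4) gives
$$D_{k+2}=e_1e_1^\top+O(\alpha).$$
By (3), (10) and (18), $A\theta_{k+2}=-\sigma_{k+1}|u_{k+1}|(\frac12e_1+O(\alpha))$. So $\theta_{k+2}/|\theta_{k+2}|=-e_1+O(\alpha)$. Since $F_{k+2}\to0$, the second identity in (3) yields
$$\theta_{k+3}=\frac\lambda{1+\lambda}\theta_{k+2}+O(\alpha)|\theta_{k+2}|.$$
This is a relation between vectors, so it also holds in the original coordinates. Letting $\alpha\to0$ along a sequence gives the bound on the limit superior. Both $\Pi+e_1e_1^\top$ and $\Pi$ are limit points of $\Lambda_k$. **This proves part 3.** ∎

## Appendix B. Proof of Theorem 2

It suffices to treat $n=3$ and $r=2$. For each further coordinate $t$, either add $t^2/4$ to both $g$ and $h$, or add $t^2/2$ to $g$ alone. Start this coordinate at zero with a block diagonal $\Lambda_0$. It then stays at zero.

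### B.1. A Memoryless Orbit

For $\omega>0$ let $P=\omega\operatorname{diag}(1,3)$ and $M(u)=Puu^\top P/(u^\top Pu)$.

**Lemma 6.** *There are $\omega\in(0,1/20]$, $\rho>0$ and nonzero points $\hat x_k\in\mathbb R^2$ such that, with $\hat u_k=\hat x_{k+1}-\hat x_k$,*
$$\hat x_{k+1}=(P-M(\hat u_{k-1}))\hat u_k,\qquad 2\rho\le|\hat x_{k+1}|/|\hat x_k|\le1/5 .$$
*Moreover, $\hat u_{T-1}^\top P\hat u_T=0$ for $T=1$ and for arbitrarily large $T$.*

*Proof.* For $d=(\cos\vartheta,\sin\vartheta)$ and $d^\perp=(-\sin\vartheta,\cos\vartheta)$, we have
$$P-M(d)=\chi(\vartheta)\,d^\perp d^{\perp\top},\qquad \chi(\vartheta)=\frac{3\omega}{\cos^2\vartheta+3\sin^2\vartheta}.$$
Put $\kappa=1/(1-\chi)$. Define angles $(\vartheta_k)_{k\in\mathbb Z}$, with increments $\phi_k=\vartheta_k-\vartheta_{k-1}\in(0,\pi/2)$ and $t_k=\tan\phi_k$, by
$$\vartheta_1=-\vartheta_0=\pi/6,\qquad t_kt_{k+1}=\kappa(\vartheta_k).\tag{19}$$
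The quantity
$$G_m(\omega)=\vartheta_{2m}+\vartheta_{2m+1}-m\pi=\sum_{k=1}^{2m}\arctan\frac{\kappa(\vartheta_k)-1}{t_k+t_{k+1}}$$
is continuous on $[0,1/20]$ and vanishes at $\omega=0$. For $\omega=1/20$,
$$|t_{k+2}-t_k|=\frac{|\kappa(\vartheta_{k+1})-\kappa(\vartheta_k)|}{t_{k+1}}\le\max|\kappa'| .$$
So $t_k=O(k)$, and $G_m(1/20)\to\infty$. Hence $G_m(\omega)=\pi$ for some $m$ and some $\omega\in(0,1/20]$.

The function $\kappa$ is even and $\pi$-periodic, and two consecutive angles determine a solution of the recurrence. Therefore $\vartheta_{1-k}=-\vartheta_k$ and $\vartheta_{4m+1-k}=(m+1)\pi-\vartheta_k$. It follows that $\vartheta_{k+4m}=\vartheta_k+(m+1)\pi$.

Let $d_k$ have angle $\vartheta_k$. Put $\hat x_k=a_kd_{k-2}^\perp$, where $a_0=1$ and $a_{k+1}=-(\kappa(\vartheta_{k-1})-1)\cos\phi_{k-1}\,a_k$. Then
$$\hat u_k=-a_k\big(\sin\phi_{k-1}\,d_{k-1}+\kappa(\vartheta_{k-1})\cos\phi_{k-1}\,d_{k-1}^\perp\big),$$
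which is parallel to $d_k$ by (19). The stated recurrence follows from $\chi\kappa=\kappa-1$. The ratios $|a_{k+1}/a_k|$ are positive, periodic and at most $3/17$. Finally $d_0^\top Pd_1=0$, and this repeats with period $4m$. ∎

### B.2. The Points

The run consists of cycles $l=1,2,\dots$. Cycle $l$ uses heights $\bar y_l>y_l>0$ and planar points $x_{l,2},\dots,x_{l,T_l+1}$. Set
$$\bar y_1=1/10,\qquad y_l=\bar y_l^{\,l+1},\qquad \bar y_{l+1}=|x_{l,T_l+1}|^{l+2}.$$
Rescale the orbit of Lemma 6 so that $|\hat x_2|=y_l^{l+1}$. Choose $T_l\ge l+3$ with $\hat u_{T_l-1}^\top P\hat u_{T_l}=0$ and $2^{-T_l}\le y_l^{l+1}$.

Write $u_{l,k}=x_{l,k+1}-x_{l,k}$ and $u_{l,1}=\hat u_1$. Choose $x_{l,k}$ within $|\hat x_k|/2$ of $\hat x_k$ so that, for $2\le k\le T_l$,
$$\rho\le\frac{|x_{l,k+1}|}{|x_{l,k}|}\le\frac14,\qquad \big|x_{l,k+1}-(P-M(u_{l,k-1}))u_{l,k}\big|<|x_{l,k}|^{l+1},\tag{20}$$
$$u_{l,k-1}^\top Pu_{l,k}=0\iff k=T_l.\tag{21}$$
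To do so, keep the last three points fixed. Each product in (21) with $k<T_l$ is then a nonzero polynomial in the other points. A sufficiently small generic perturbation of those points gives (20) and (21).

All these data are now fixed. Let $\xi=\hat u_0/|\hat u_0|$. For small numbers $\delta_l>0$ chosen below, cycle $l$ consists of the points
$$z_l'=\big(x_{l,2}+\delta_l(\bar y_l-y_l)\xi,\ \bar y_l\big),\qquad z_l''=(x_{l,2},y_l),\qquad(x_{l,2},0),\ \dots,\ (x_{l,T_l+1},0).$$
Let $(\theta_k)$ list them in order, beginning at the last point of cycle 1. At $z_l'$, at $z_l''$ and at the last point of cycle $l$, we have
$$|\theta_{k+1}|\le2|\theta_k|^{l+1}.\tag{22}$$

### B.3. The Convex Remainder

Let $Q$ be a smooth convex function on $\mathbb R^2$ with $|\nabla Q|\le1/2$ and $Q(x)=\frac12x^\top Px$ for $|x|\le1$. A sum of two smoothed Huber functions will do.

The intervals $(y_l/2,2\bar y_l)$ are disjoint. In the $l$-th interval choose smooth compactly supported functions $\nu_l,w_l,\tilde w_l$ such that:

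- $\nu_l(y)=y-y_l$ on a neighborhood of $[y_l,\bar y_l]$;
- $w_l\ge|\nu_l''|$, and $w_l=0$ on $[y_l,\bar y_l]$;
- $\tilde w_l\ge0$, and $\tilde w_l=1$ on $[y_l,\bar y_l]$.

Define
$$h(x,y)=Q(x-\nu(y)\xi)+\varphi(y),\qquad \nu=\sum_l\delta_l\nu_l,\qquad\varphi''=\sum_l(\delta_lw_l+\delta_l^3\tilde w_l),$$
with $\varphi=0$ for $y\le0$. We let $\delta_l$ decrease so fast that $\nu$ and $\varphi$ are smooth, and that the terms after the $l$-th contribute at most $\delta_l$ to $\varphi'$.

With $J=(I,-\nu'\xi)$ and $e_3=(0,0,1)$,
$$\nabla^2h=J^\top\nabla^2Q\,J+(\varphi''-\nu''\xi^\top\nabla Q)\,e_3e_3^\top\succeq0 .$$
Thus $h$ is convex, and $\Pi:=\nabla^2h(0)=\operatorname{diag}(P,0)$. The secant pairs of $h$ along $(\theta_k)$ are of four kinds.

1. On the step into $z_l'$, we have $v-\Pi u\to0$ as $\delta_l\to0$.
2. From $z_l'$ to $z_l''$, the vector $x-\nu(y)\xi$ is constant. So $u\parallel(\delta_l\xi,1)$ and $v=\delta_l^3u^ye_3$.
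3. From $z_l''$ to $(x_{l,2},0)$, we have $u\parallel e_3$ and $v=\beta_lu$, where $\beta_l=(\varphi'(y_l)-\delta_l\xi^\top Px_{l,2})/y_l$.
4. On the planar steps, $v=\Pi u$.

Since $\varphi'(y_l)\ge\int_0^{y_l}|\nu''|\ge\delta_l$, we have $\delta_l/2\le\beta_l\le K_l\delta_l$, with $K_l$ independent of the $\delta$'s. The matrix $P$ has condition number $3$, so every pair satisfies $u^\top v\ge\frac14|u||v|>0$ when the $\delta_l$ are small.

### B.4. The Refinement Matrices

Generate $\Lambda_k$ from these pairs, starting with $\operatorname{diag}(P,\beta_1)$. We use the inverse formula
$$\Lambda_+^{-1}=\Big(I-\frac{uv^\top}{u^\top v}\Big)\Lambda^{-1}\Big(I-\frac{vu^\top}{u^\top v}\Big)+\frac{uu^\top}{u^\top v}.$$
Suppose that cycle $l-1$ ends with $\Lambda=\operatorname{diag}(P,\beta_{l-1})$. Fix $\delta_{l-1}$ and let $\delta_l\to0$. The following limits are uniform in the later $\delta$'s.

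After the pair of kind 1, $\Lambda^{-1}$ stays bounded and its $xx$ block tends to $P^{-1}$. After the pair of kind 2, this block is $P^{-1}+o(1)+\delta_l^{-1}\xi\xi^\top$. The pair of kind 3 keeps this block and removes the off-diagonal blocks. So at $(x_{l,2},0)$ we have $\Lambda=\operatorname{diag}(L_2,\beta_l)$, with
$$L_2\to P-M(\xi)=M(\hat u_1).$$
The equality holds because $\xi^\top P\hat u_1=0$.

The planar pairs update only the block $L$. If $u_{l,k-1}^\top Pu_{l,k}\ne0$, the update along $u_{l,k}$ is continuous at $M(u_{l,k-1})$ and sends it to $M(u_{l,k})$. By (21),
$$L_k\to M(u_{l,k-1})\qquad(2\le k\le T_l).\tag{23}$$
The last two planar steps are $P$-conjugate, so $L_{T_l+1}$ satisfies both of their secant equations. Thus $L_{T_l+1}=P$ exactly, and cycle $l$ ends with $\operatorname{diag}(P,\beta_l)$.

Define the residuals
$$R_k=-\theta_{k+1}-(\Lambda_k-\Pi)u_k-(\nabla h(\theta_k)-\Pi\theta_k).$$
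We claim that the $\delta_l$ can be chosen so that
$$|R_k|\le3|\theta_k|^{l+1}\quad\text{whenever }\theta_k\text{ lies in cycle }l.\tag{24}$$
At the planar points other than the last, this follows from (20) and (23). At the three remaining points, by (22), it suffices to make the last two terms of $R_k$ small.

At the last point these terms are small with $\delta_l$, because $\Lambda_k-\Pi=\operatorname{diag}(0,\beta_l)$ and $\nabla h(\theta_k)=\Pi\theta_k$.

At $z_l'$ and $z_l''$, use $\Lambda_+\preceq\Lambda+vv^\top/u^\top v$. As $\max\{\delta_{l-1},\delta_l\}\to0$, the matrix $\Lambda_k$ stays bounded and $\Lambda_k^{yy}\to0$, so $\Lambda_ke_3\to0$. Also $u_k^x\to0$ and $\nabla h(\theta_k)-\Pi\theta_k\to0$. Both terms therefore tend to zero.

Each $\delta_l$ is thus subject to finitely many positive upper bounds, which depend only on the fixed data and on $\delta_1,\dots,\delta_{l-1}$. Choosing the $\delta_l$ successively proves (24).

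### B.5. The Base Function

Let $\varpi$ be a smooth cutoff supported in the unit ball and equal to one near zero. Put
$$g(\theta)=\tfrac12\theta^\top(I-\Pi)\theta+\sum_{k\ge k_*}\varpi\Big(\frac{4(\theta-\theta_k)}{|\theta_k|}\Big)R_k^\top(\theta-\theta_k).$$
By (20) and (22), $|\theta_{k+1}|\le|\theta_k|/2$, so the supports are disjoint. The $i$-th derivatives of the $k$-th term are $O(|R_k||\theta_k|^{1-i})$. By (24), the sum is $C^\infty$ and all its derivatives vanish at zero.

For large $k_*$, the Hessian of the sum has norm at most $1/4$. Then $g$ is strongly convex, and $\Psi=g+h$ satisfies $\nabla\Psi(0)=0$ and $\nabla^2\Psi(0)=I$. For $k\ge k_*$,
$$\nabla^2g(\theta_k)=I-\Pi,\qquad\nabla\Psi(\theta_k)=-(I-\Pi+\Lambda_k)u_k .$$
So every tail of $(\theta_k,\Lambda_k)_{k\ge k_*}$ is a run of (2). Starting at the end of a late cycle makes the initial data as close to $(0,\Pi)$ as desired.

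Part 1 has been verified above. By (20), only three steps per cycle can have error ratio below $\rho$, and $T_l\to\infty$. This gives part 2. The last point of cycle $l$ has norm at least $(\rho/2)^{T_l}$, and for large $l$ its index in the run is at least $T_l$. This gives part 3. ∎
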